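\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\SPN}{\mathrm{SPN}}
\newcommand{\muS}{\mu^\Box_{\SPN}}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Lc}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Identifiability from finitely many moments]{Identifiability of the Signal-Plus-Noise Model from Finitely Many Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the free deterministic equivalent of the $p\times d$ signal-plus-noise model, where $p\ge d$.
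We show that, in the worst case, exactly $N=\max\{d+1,2d-2\}$ spectral moments are needed to identify the singular values of the signal and the noise variance, although there are only $d+1$ unknowns.
On bounded parameter sets, the noise variance is H\"older continuous in these moments, and the best exponent is $1/N$.
Our method is based on the evolution of quadrature weights as noise is added.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A statistical model is identifiable when distinct parameters give distinct distributions.
An estimator which matches moments needs a stronger property: finitely many moments must already determine the parameter.
The number of these moments tells us which statistics have to be computed, and the continuity of the inverse map tells us how accurately they have to be known.

In this paper, we determine this number for the signal-plus-noise model (SPN model)
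\[
W_\SPN(A,\sigma)=(A+\sigma Z)^*(A+\sigma Z),\qquad A\in M_{p,d}(\C),\ \sigma\in\R .
\]
Here $p\ge d$, and $Z$ is a real or complex $p\times d$ Ginibre matrix whose entries have variance $1/d$.
Let $\muS(A,\sigma)$ be the spectral distribution of its free deterministic equivalent, and let $\mu_{A^*A}$ be the eigenvalue distribution of $A^*A$.
Hayase \cite{hayase-id} proved that
\begin{equation}\label{eq:hayase}
\muS(A,\sigma)=\muS(B,\rho)\iff \mu_{A^*A}=\mu_{B^*B}\ \text{ and }\ \sigma^2=\rho^2 .
\end{equation}
We ask how far the condition on the left can be weakened. Write
\[
m_k(A,t)=\int x^k\,d\muS(A,\sqrt t),\qquad
\Delta_n=\max_{1\le k\le n}\bigl|m_k(A,\sigma^2)-m_k(B,\rho^2)\bigr| .
\]
If $\sigma$ is known, then $d$ moments determine $\mu_{A^*A}$.
One may therefore expect that one or two more moments take care of an unknown $\sigma$.
In fact this single parameter almost doubles the number. Set
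\[
N=\max\{d+1,\ 2d-2\}.
\]
Our main result is the following.

\begin{thm}\label{thm:main}
Let $p\ge d\ge1$.
\begin{enumerate}
\item For all $A,B\in M_{p,d}(\C)$ and $\sigma,\rho\in\R$,
\[
\Delta_N=0\iff \mu_{A^*A}=\mu_{B^*B}\ \text{ and }\ \sigma^2=\rho^2 .
\]
\item For all $\sigma,\rho\in\R$ with $\sigma^2\ne\rho^2$, there are $A,B\in M_{p,d}(\R)$ such that $\Delta_{N-1}=0$.
\end{enumerate}
\end{thm}

Thus for $d\ge3$, the first $2d-2$ moments always identify the model, while the first $2d-3$ moments do not separate any two prescribed noise levels.
The threshold does not depend on $p$.
The same number governs stability.

\begin{thm}\label{thm:holder}
Let $p\ge d\ge1$.
\begin{enumerate}
\item For each $R>0$ there is $K=K(p,d,R)$ such that
\[
|\sigma^2-\rho^2|\le K\Delta_N^{1/N}\qquad\text{whenever }\|A\|,\|B\|,|\sigma|,|\rho|\le R .
\]
\item There are $A,B\in M_{p,d}(\R)$ such that, for each $\rho\in\R$, the measures
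\[
\muS\bigl(\eta A,\sqrt{\rho^2+\eta^2}\bigr)\quad\text{and}\quad\muS(\eta B,\rho)
\]
are close in the following sense as $\eta\to0$. For each $k$, their $k$-th moments differ by $O(\eta^{2N})$. For each $\gamma>0$, their Cauchy transforms differ by $O(\eta^{2N})$ uniformly on $\{\operatorname{Im}z\ge\gamma\}$.
\end{enumerate}
\end{thm}

The two noise variances in (2) differ by $\eta^2$.
Hence the exponent $1/N$ cannot be raised by using any fixed larger number of moments.
Nor can it be raised by using the Cauchy-smoothed densities on which the estimator of \cite{hayase-cauchy} is based.
The lower bound also applies to the random matrix itself.

\begin{prop}\label{prop:finite}
Let $p\ge d\ge 1$, and let $Z$ be real or complex. For each $\sigma\neq0$ there are $A,B\in M_{p,d}(\R)$ such that
\[
\mathbb E\Tr\bigl[W_\SPN(A,\sigma)^k\bigr]=\Tr\bigl[(B^*B)^k\bigr],\qquad k=1,\dots,N-1 .
\]
\end{prop}

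The proof has two parts.
In the first, we attach to each moment vector a quadrature rule whose largest node has weight $1/d$. We show that, as noise is added, the weight of the second largest node can cross $1/d$ only upward. A noiseless signal with distinct singular values starts at $1/d$, so the weight never returns to this value.
In the second, we construct signals whose eigenvalues form close pairs and one close quadruple. The pairs are placed at an electrostatic equilibrium.

\section{Related Works}

Free deterministic equivalents are due to Speicher and Vargas \cite{speicher-vargas}.
The closest earlier result is \eqref{eq:hayase}.
Its proof reduces the problem to $\rho=0$ by the deconvolution formula of Ryan and Debbah \cite{ryan-debbah}, and then examines the poles of a Cauchy transform.
We borrow the reduction to $\rho=0$, but we do not use \eqref{eq:hayase}.
Ying \cite{ying} gave numerical methods for free deconvolution of sparse measures with an unknown noise level.
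We know of no earlier lower bound on the number of moments for the SPN model beyond the parameter count.

For classical mixtures of $k$ Gaussians with arbitrary weights and an unknown common variance, $2k$ moments suffice by Lindsay \cite{lindsay}, and Wu and Yang \cite{wu-yang} found the optimal rates of estimation.
The argument for sufficiency adapts to the SPN model and gives the bound $2d$. It makes no use of the fact that all eigenvalues carry the same weight.
For mixtures with known weights, Lindberg, Am\'endola and Rodriguez \cite{lar} showed that $k+1$ moments generically leave finitely many solutions. Our question concerns all parameters rather than generic ones.

For $\rho=0$, the equation $\Delta_n=0$ says that $\mu_{B^*B}$ is a Chebyshev-type quadrature of degree $n$ for $\muS(A,\sigma)$; see \cite{peled} for this notion. There the measure is given, whereas here it varies with $A$.
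We use three known tools: the evolution equation of the free Wishart process \cite{capitaine}, canonical representations of moment sequences \cite{karlin-studden}, and Stieltjes' electrostatic model for the zeros of Jacobi polynomials \cite[Section~6.7]{szego}.
The inequality \eqref{eq:schur} below is proved in the same way as Schur's inequality $\sum a(a-b)(a-c)\ge0$.

\section{Preliminary}

\subsection{Free Deterministic Equivalents}

Let $(\mathfrak A,\tau)$ be a C$^*$-probability space with a faithful tracial state.
Let $C$ be a $p\times d$ matrix of $*$-free circular elements of variance $1/d$.
By definition, $\muS(A,\sigma)$ is the distribution of $(A+\sigma C)^*(A+\sigma C)$ with respect to $\tr_d\otimes\tau$, where $\tr_d=\Tr/d$.
In particular,
\begin{equation}\label{eq:scale}
m_k(\eta A,\eta^2t)=\eta^{2k}m_k(A,t).
\end{equation}

We write $\kappa=p/d\ge1$ and $m(A,t)=(m_k(A,t))_{k=1}^N$, and we denote the maximum norm on $\R^N$ by $|\cdot|$.
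Let $\Pol_n$ be the space of real polynomials of degree at most $n$, and let $\Pol_n^+$ consist of those which are nonnegative on $[0,\infty)$.
For $f=\sum_k f_kx^k\in\Pol_N$ and $m\in\R^N$, put
\[
\|f\|=\sum_k|f_k|,\qquad m\cdot f=\sum_{k\ge1}f_km_k,\qquad \pair mf=f_0+m\cdot f .
\]
With the convention $m_0=1$, define a linear functional $\Lc_m$ by $\Lc_m1=0$ and
\[
\Lc_mx^k=k\Bigl[(\kappa-1)m_{k-1}+\sum_{j=0}^{k-1}m_jm_{k-1-j}\Bigr],\qquad k\ge 1.
\]

\begin{lem}\label{lem:flow}
For every $k\ge1$, we have $\partial_tm_k(A,t)=\Lc_{m(A,t)}x^k$, where $m(A,t)$ is extended by the higher moments if $k>N$.
\end{lem}

\begin{proof}
The moments are polynomials in $t$. Let $Y=A+\sqrt t\,C$, and let $C'$ be a free copy of $C$.
Then $m_k(A,t+h)$ is the $k$-th moment of $(Y+\sqrt h\,C')^*(Y+\sqrt h\,C')$.
The terms which contribute at order $h$ contain one $C'^*$ and one $C'$.
For square matrices $X,X'$ of sizes $p,d$ over the algebra generated by the entries of $C$, freeness gives
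\[
(\Tr\otimes\tau)(C'^*XC'X')=d^{-1}(\Tr\otimes\tau)(X)\,(\Tr\otimes\tau)(X').
\]
There are $k$ positions for $C'^*$. After a cyclic rotation, we have $X=(YY^*)^j$ and $X'=(Y^*Y)^{k-1-j}$ with $0\le j\le k-1$.
Finally, $(\Tr\otimes\tau)(X)$ equals $p$ if $j=0$, and $d\,m_j(A,t)$ otherwise.
\end{proof}

This system is autonomous and triangular. Hence it has a flow $\Phi_t$ $(t\in\R)$ which is polynomial in time and in the initial data, and the first $n$ coordinates of $\Phi_t(m)$ depend only on $m_1,\dots,m_n$.
For $\sigma^2\ge\rho^2$ we have
\begin{equation}\label{eq:reduce}
m(A,\sigma^2)=\Phi_{\rho^2}\bigl(m(A,\sigma^2-\rho^2)\bigr),\qquad m(B,\rho^2)=\Phi_{\rho^2}\bigl(m(B,0)\bigr).
\end{equation}

If $\deg f\le n$ and a probability measure $\nu$ has the moments $m_1,\dots,m_{n-1}$, then
\[
\Lc_mf=(\kappa-1)\int f'\,d\nu+\iint\frac{xf'(x)-yf'(y)}{x-y}\,\nu(dx)\nu(dy).
\]
Suppose in addition that $\nu=w_0\delta_0+\sum_{i\ge1}w_i\delta_{x_i}$ with distinct $x_i>0$, and that $f'(x_i)=0$ for all $i\ge1$. Then only the diagonal contributes to the double integral, so that
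\begin{equation}\label{eq:atomic}
\Lc_mf=\sum_{i\ge1}w_i^2x_if''(x_i)+w_0(w_0+\kappa-1)f'(0).
\end{equation}

\subsection{Jacobi Matrices}

The \emph{index} of a finitely supported measure on $[0,\infty)$ is twice the number of its positive atoms, plus one if $0$ is an atom.
For $\xi\in[0,\infty)^n$, let $J(\xi)$ be the symmetric tridiagonal matrix of size $n+1$ with zero diagonal and off-diagonal entries $\sqrt{\xi_1},\dots,\sqrt{\xi_n}$.
Let $\nu[\xi]$ be the spectral measure of $J(\xi)^2$ at the first basis vector.
Appending zeros to $\xi$ does not change $\nu[\xi]$. Define the open set
\[
\Omega=\{m\in\R^N\mid \pair mF>0\ \text{ for all }F\in\Pol_N^+\setminus\{0\}\}.
\]

We use the following classical facts. They are the correspondence between measures, Jacobi matrices and positive definite moment functionals \cite[Chapter~I]{chihara}, applied to the symmetric measure on $\R$ whose image under $y\mapsto y^2$ is the given one. The index is the number of atoms of this symmetric measure.
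\begin{enumerate}
\item[(J1)] The map $\xi\mapsto\nu[\xi]$ is a bijection from $(0,\infty)^n$ onto the probability measures on $[0,\infty)$ of index $n+1$.
\item[(J2)] The $k$-th moment of $\nu[\xi]$ is $\xi_1\cdots\xi_k$ plus a polynomial in $\xi_1,\dots,\xi_{k-1}$.
\item[(J3)] The map sending $\zeta$ to the first $N$ moments of $\nu[\zeta]$ is a diffeomorphism from $(0,\infty)^N$ onto $\Omega$. We denote its inverse by $m\mapsto\zeta(m)$.
\end{enumerate}

\section{Identifiability from Moments}

We prove the upper bounds in Section~\ref{ssec:upper} and construct the examples in Section~\ref{ssec:lower}.
The proofs of the theorems are completed in Section~\ref{ssec:proof}.

\subsection{Quadrature Part}\label{ssec:upper}

In this subsection we assume $d\ge3$, so that $N=2d-2$.
We call $A$ \emph{simple} if $A^*A$ has $d$ distinct eigenvalues.
A nonzero element of $\Pol_N^+$ cannot vanish on the support of a measure of index greater than $N$. On the other hand, some nonzero element vanishes on any given $d-1$ points. Hence $m(A,0)\in\Omega$ if and only if $A$ is simple.

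\subsubsection{Growth of Positive Polynomials}

\begin{lem}\label{lem:growth}
For any $A$, any $t>0$ and any monic $F\in\Pol_N^+$ of degree $n\ge1$,
\begin{equation}\label{eq:growth}
\pair{m(A,t)}F\ge m_1(A,t)\,\frac{t^{n-1}}{n!}\ge\frac{t^n}{n!}.
\end{equation}
In particular $m(A,t)\in\Omega$.
Moreover, there is $c=c(p,d)>0$ such that
\begin{equation}\label{eq:growth2}
\pair{m(A,t)}F\ge c\,t^N\|F\|\qquad(\|A\|\le1,\ 0<t\le1,\ F\in\Pol_N^+).
\end{equation}
\end{lem}

\begin{proof}
For $m\in\Omega$, put $\zeta=\zeta(m)$, $h_0=1$ and $h_n=\zeta_1\cdots\zeta_n$.
The measure $\nu_n=\nu[\zeta_1,\dots,\zeta_{n-1}]$, with $\nu_1=\delta_0$, has index $n$. By (J2), for monic $F$ of degree $n$,
\[
\pair mF=h_n+\int F\,d\nu_n .
\]
Thus $h_n$ is the minimum of $\pair mF$ over monic $F\in\Pol_N^+$ of degree $n$.
It is attained at the polynomial $F_n$ with a double zero at each positive atom of $\nu_n$, and a simple zero at $0$ if $0$ is an atom.

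Write $\nu_n=w_0\delta_0+\sum w_i\delta_{x_i}$.
The polynomial $xF_n/(x-x_i)^2$ is monic of degree $n-1$, is nonnegative on $[0,\infty)$, and vanishes at every atom except $x_i$. Therefore
\[
\tfrac12w_ix_iF_n''(x_i)=\pair m{xF_n/(x-x_i)^2}\ge h_{n-1}.
\]
If $w_0>0$, then likewise $w_0F_n'(0)=\pair m{F_n/x}\ge h_{n-1}$.
Now \eqref{eq:atomic} gives $\Lc_mF_n\ge h_{n-1}$.

Let $A$ be simple, and consider $h_n(t)$ along $m(A,t)$ as long as this curve stays in $\Omega$.
Fix such a time $t_0>0$, and take $F_n$ at that time.
The function $\pair{m(A,t)}{F_n}-h_n(t)$ is nonnegative and vanishes at $t_0$, so its derivative vanishes there.
Hence $h_n'\ge h_{n-1}$.
In particular $h_n(0)\le h_n(t)\le m_n(A,t)$, and by (J3) the curve never leaves $\Omega$.
Since $h_1(t)=m_1(A,t)=m_1(A,0)+\kappa t$, integration gives
\[
h_n(t)\ge m_1(A,0)\frac{t^{n-1}}{(n-1)!}+\kappa\frac{t^n}{n!}\ge m_1(A,t)\frac{t^{n-1}}{n!}.
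\]
This proves \eqref{eq:growth} for simple $A$, and then for all $A$ by continuity.

For \eqref{eq:growth2}, note that the measure is supported in $[0,L]$ with $L=(1+\|C\|)^2$.
Factor $F=GH$, where $G$ is monic and carries exactly the zeros of modulus at most $2L$.
Both factors are nonnegative on $[0,\infty)$.
We have $H\ge2^{-N}H(0)$ on $[0,L]$, and $\|F\|\le(2+4L)^NH(0)$.
Since $\pair{m(A,t)}G\ge t^N/N!$, the assertion follows.
\end{proof}

\subsubsection{The Second Weight}

For $m\in\Omega$ and $u\ge1$, define $\nu_{m,u}=\nu[\xi_1,\dots,\xi_{N+1}]$ by
\[
\xi_j=\zeta_j(m)\min\{1,(u-j+1)_+\}\quad(j\le N),\qquad \xi_{N+1}=(u-N)_+ .
\]
As $u$ increases, the Jacobi parameters are switched on one after another, and the last one grows without bound.
The index $I$ of $\nu_{m,u}$ is $n+1$ for $u\in(n-1,n]$ with $n\le N$, and it is $N+2$ for $u>N$.
By (J2),
\begin{equation}\label{eq:match}
\nu_{m,u}\text{ has the moments }m_1,\dots,m_{I-2},\text{ and also }m_{I-1}\text{ if }u=I-1\le N .
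\end{equation}
The matrix $J(\xi)$ is the direct sum of an irreducible Jacobi matrix and a zero matrix. Its nonzero eigenvalues are therefore simple, and the positive atoms and their weights vary continuously with $(m,u)$. An atom can appear or disappear only at $0$.

\begin{lem}\label{lem:top}
The weight of the largest atom of $\nu_{m,u}$ decreases strictly from $1$ to $0$ as $u$ runs over $[1,\infty)$.
\end{lem}

\begin{proof}
At $u=1$ the measure is a point mass.
Let $n\ge2$, fix $\xi_1,\dots,\xi_{n-1}>0$, and let $\xi_n>0$ increase.
The largest eigenvalue $y$ of $J(\xi_1,\dots,\xi_n)$ increases strictly.
Let $(v_0,\dots,v_n)$ be its eigenvector with $v_0=1$. The weight in question is $2/\sum_jv_j^2$.

For $j\le n-1$, the entry $v_j$ is a polynomial in $y$ which does not involve $\xi_n$. Its leading coefficient is positive, and its zeros are the eigenvalues of the leading $j\times j$ submatrix, which are smaller than $y$.
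So $v_1,\dots,v_{n-1}$ are positive and increase strictly.
The last row gives $v_n^2=(\xi_n/y^2)v_{n-1}^2$.
Here $y/\sqrt{\xi_n}$ is the largest eigenvalue of $J(\xi_1/\xi_n,\dots,\xi_{n-1}/\xi_n,1)$, which does not increase.
Hence the weight decreases strictly.
It tends to $0$ as $\xi_{N+1}\to\infty$, because $v_1=y/\sqrt{\xi_1}\to\infty$.
\end{proof}

\begin{defn}
For $m\in\Omega$, let $u(m)$ be the unique $u$ for which the largest atom of $\nu_{m,u}$ has weight $1/d$. Put $\nu_m=\nu_{m,u(m)}$. The \emph{second weight} $\theta(m)$ is the weight of the second largest atom of $\nu_m$.
\end{defn}

By Lemma~\ref{lem:top}, $u(m)$ is continuous in $m$.
So is $\theta(m)$. Indeed, this is clear where the second atom is positive. Where it is $0$, all nearby measures $\nu_m$ have exactly two atoms, and $\theta=1-1/d$.

If $A$ is simple, then $\mu_{A^*A}$ has index $N+1$ or $N+2$. By (J1)--(J3), it equals $\nu_{m,u}$ for $m=m(A,0)$ and some $u\ge N$. Hence
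\begin{equation}\label{eq:start}
\theta(m(A,0))=1/d\qquad\text{for every simple }A .
\end{equation}

\subsubsection{First Key Lemma}

\begin{defn}
Let $m\in\Omega$. A monic polynomial $f$ of degree $n\in\{3,\dots,N\}$ is \emph{admissible} for $m$ if there is a monic $F\in\Pol_N^+$ of degree $n$ such that
\begin{equation}\label{eq:adm}
\Lc_mf\ge\frac{\pair mF}{d^2m_1},
\end{equation}
and the interval $[0,dm_1]$ contains all zeros of $F$, all zeros of $f'$, and at least one zero of $f$.
\end{defn}

Note that in this case $\Lc_mf>0$, and that $\|f\|$ and $\|F\|$ are bounded in terms of $d$ and an upper bound for $m_1$.

\begin{lem}\label{lem:key1}
Let $m\in\Omega$ with $\theta(m)=1/d$, and let $m^l\to m$.
Then, along a subsequence, there are $c_l>0$ and $f_l\in\Pol_N$ such that
\[
(m^l-m)\cdot f_l=c_l\bigl(\theta(m^l)-1/d\bigr),
\]
and $f_l$ converges to a polynomial $f$ which is admissible for $m$.
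\end{lem}

\begin{proof}
Write $\nu=\nu_m$ and $\nu^l=\nu_{m^l}$. Let $x_1>x_2$ and $x_1^l>x_2^l$ be their two largest atoms. We call the remaining atoms \emph{lower}.
Since $2/d<1$, the measure $\nu$ has a lower atom, and its index $I$ is at least $5$.
Passing to a subsequence, we may assume that the index $I'$ of $\nu^l$ is constant. Either $I'=I$, or $I'=I+1$ and $u(m)=I-1$.
Put $n=I'-2$, so that $3\le n\le N$.
By \eqref{eq:match}, the first $n$ moments of $\nu$ and $\nu^l$ are given by $m$ and $m^l$ respectively.
In particular $x_1\le dm_1$.

\emph{Step 1: the limit polynomial.}
Let $q_l$ be the product of the factors $x-z$ over the positive lower atoms $z$ of $\nu$, the same factors for $\nu^l$, and one factor $x$ if $I$ or $I'$ is odd.
Its degree is $\lfloor I/2\rfloor+\lfloor I'/2\rfloor-4$, plus one if $I$ or $I'$ is odd. In every case this equals $n-2$.
We have
\[
q_l\to q=x^e\prod_z(x-z)^2 ,
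\]
where $z$ runs over the positive lower atoms of $\nu$ and $e\in\{0,1,2\}$. If $0$ is an atom of $\nu$, then $e\ge1$.
Let $0\le z_1\le\dots\le z_{n-2}<x_2$ be the zeros of $q$ with multiplicity.

If $H\in\Pol_1$ and $(qH)'$ vanishes at $x_1$ and $x_2$, then by Rolle's theorem $(qH)'$ has at least $n-1$ zeros. Its degree is at most $n-2$, so $H=0$.
Consequently the linear system
\[
(qH)'(x_1)=(qH)'(x_2)=0
\]
for a monic quadratic $H$ is nonsingular. Let $H$ be its solution, and put $f=qH$.
Rolle's theorem now accounts for all zeros of $f'$:
\[
f'(x)=nQ(x)(x-x_1)(x-x_2),\qquad Q(x)=\prod_{j=1}^{n-3}(x-r_j),\quad r_j\in[z_j,z_{j+1}].
\]
A zero of $H$ in $(-\infty,z_{n-2}]$ would produce one more zero of $f'$. Thus $H>0$ on this half-line.
Also $f(x_2)>0$, because $f(z_{n-2})=0$ and $f'>0$ on $(z_{n-2},x_2)$.

\emph{Step 2: the identity.}
Choose a monic quadratic $H_l$ so that the divided differences of $f_l=q_lH_l$ at the pairs $(x_1,x_1^l)$ and $(x_2,x_2^l)$ vanish.
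This linear system converges to the nonsingular system of Step~1. Hence it is solvable for large $l$, and $f_l\to f$.
The polynomial $f_l$ vanishes at all lower atoms of both measures, and $f_l(x_i^l)=f_l(x_i)$ for $i=1,2$.
The largest atoms have equal weights, so
\[
(m^l-m)\cdot f_l=\int f_l\,d(\nu^l-\nu)=f_l(x_2)\bigl(\theta(m^l)-1/d\bigr).
\]
We take $c_l=f_l(x_2)$, which is positive for large $l$.

\emph{Step 3: admissibility.}
We apply \eqref{eq:atomic} to $\nu$ and $f$.
The lower atoms contribute nonnegative terms, because $f=qH\ge0$ on $[0,x_2]$ and $f$ vanishes at these atoms.
The two largest atoms both have weight $1/d$, and $0<Q(x_2)\le Q(x_1)$. Therefore
\begin{equation}\label{eq:schur}
\Lc_mf\ge\frac n{d^2}(x_1-x_2)\bigl(x_1Q(x_1)-x_2Q(x_2)\bigr)\ge\frac n{d^2}(x_1-x_2)^2Q(x_1).
\end{equation}
Since $r_j\le z_{j+1}$, we have $Q(x_1)\ge q(x_1)/(x_1-z_1)\ge q(x_1)/(dm_1)$.
Put $F=(x-x_2)^2q$. It vanishes at all atoms of $\nu$ except $x_1$, so $\pair mF=F(x_1)/d$.
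Combining these facts gives \eqref{eq:adm}. The conditions on the zeros hold by construction.
\end{proof}

\begin{cor}\label{cor:cross}
Let $m\colon[s_0,s_1]\to\Omega$ be a $C^1$ curve with $\theta(m(s_0))\ge1/d$.
Assume that $m'(s)\cdot f>0$ whenever $\theta(m(s))=1/d$ and $f$ is admissible for $m(s)$.
Then $\theta(m(s))>1/d$ for all $s\in(s_0,s_1]$.
\end{cor}

\begin{proof}
Suppose $\theta(m(s))=1/d$.
We claim that $\theta(m(s'))-1/d$ has the sign of $s'-s$ for all $s'\neq s$ near $s$.
Otherwise, apply Lemma~\ref{lem:key1} along a sequence of exceptions $s'\to s$ and divide by $s'-s$. In the limit we get $m'(s)\cdot f\le0$, which is a contradiction.
By the claim, $\theta>1/d$ just after $s_0$, and there is no first later time at which $\theta=1/d$.
\end{proof}

\subsubsection{Separation from Noiseless Signals}

\begin{prop}\label{prop:sep}
There is $c_0=c_0(p,d)>0$ such that
\[
|m(A,t)-m(B,0)|\ge c_0t^N\qquad(\|A\|,\|B\|\le1,\ 0<t\le1).
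\]
\end{prop}

\begin{proof}
First let $A$ be simple. By Lemma~\ref{lem:flow} and \eqref{eq:start}, Corollary~\ref{cor:cross} applies to the curve $s\mapsto m(A,s)$.
By continuity and Lemma~\ref{lem:growth}, we conclude that
\begin{equation}\label{eq:above}
\theta(m(A,s))\ge1/d\qquad\text{for all $A$ and all }s>0 .
\end{equation}

Now let $\|A\|,\|B\|\le1$ and $0<t\le1$. Put $\eps=m(B,0)-m(A,t)$, and suppose that $|\eps|<c_0t^N$, where $c_0$ is small.
Below, $K_1,K_2,c_1$ are positive constants which depend only on $(p,d)$.
Consider the curve
\[
\tilde m(s)=m(A,s)+(2s/t-1)\eps,\qquad t/2\le s\le t .
\]
It joins $m(A,t/2)$ to $m(B,0)$. By \eqref{eq:growth2}, it lies in $\Omega$ if $c_0$ is small enough. In particular $B$ is simple.

Let $f$ be admissible for $\tilde m(s)$, with associated polynomial $F$. Then $\|f\|,\|F\|\le K_1$.
Since $m_1(A,s)\ge t/2$, for small $c_0$ we have $\tilde m_1(s)\le2m_1(A,s)$, and by \eqref{eq:growth},
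\[
\pair{\tilde m(s)}F\ge m_1(A,s)\frac{(t/2)^{N-1}}{N!}-K_1|\eps|\ge m_1(A,s)\frac{(t/2)^{N-1}}{2\,N!}.
\]
Thus \eqref{eq:adm} gives $\Lc_{\tilde m(s)}f\ge c_1t^{N-1}$.
Since $\Lc_m$ is Lipschitz in $m$ on bounded sets,
\[
\tilde m'(s)\cdot f=\Lc_{m(A,s)}f+\frac2t\,\eps\cdot f\ge c_1t^{N-1}-\frac{K_2|\eps|}t .
\]
This is positive if $c_0\le c_1/K_2$.
By \eqref{eq:above} and Corollary~\ref{cor:cross}, we obtain $\theta(m(B,0))>1/d$. This contradicts \eqref{eq:start}.
\end{proof}

\subsection{Electrostatic Part}\label{ssec:lower}

\subsubsection{Second Key Lemma}

For $a\in\R^d$, put $P_a(x)=\prod_{i=1}^d(x-a_i)$ and
\[
\Lambda_a(q)=\sum_{i=1}^da_iP_a'(a_i)q(a_i).
\]
By \eqref{eq:atomic}, this is $d^2$ times the initial effect of noise on a test polynomial $f$ with $f'=qP_a$, when the signal has distinct positive eigenvalues $a_i$.
We look for signals on which this effect vanishes.

\begin{lem}\label{lem:key2}
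Let $d\ge4$. The map $\R^d\ni a\mapsto\Lambda_a|_{\Pol_{d-4}}\in\Pol_{d-4}^*$ has a zero with distinct positive coordinates at which its differential is surjective.
\end{lem}

\begin{proof}
Write $d=2r+4+e$ with $r\ge0$ and $e\in\{0,1\}$. We use the $d-3$ parameters
\[
0<y_1<\dots<y_r<1,\qquad\alpha_1,\dots,\alpha_r>0,\qquad\beta\in\R,\qquad\omega>0 .
\]
When $e=0$, the parameter $\omega$ and all terms which involve the point $0$ are omitted.
For small $\eps$, let the coordinates of $a=a(\eps;y,\alpha,\beta,\omega)$ be
\begin{itemize}
\item the pairs $y_j\pm\eps^2\sqrt{\alpha_j}$, for $j=1,\dots,r$;
\item the quadruple $1+\eps u_i$, where $u_1,\dots,u_4$ are the zeros of $\chi(u)=u^4-5u^2+\eps\beta u+4$;
\item the single point $\eps^4\omega$.
\end{itemize}
The $u_i$ are near $\pm1,\pm2$. Hence $a$ is smooth in all variables, and its coordinates are distinct and positive for small $\eps>0$.

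\emph{Step 1: the limit $\eps\to0$.}
If $U$ is the monic polynomial whose zeros form one of these groups, then the group contributes $\sum U'(a_i)\varphi(a_i)$ to $\Lambda_a(q)$, where $\varphi=xqP_a/U$.
Newton's identities give $\sum\chi'(u_i)=-8\eps\beta$ and $\sum u_i\chi'(u_i)=36$.
Hence, up to $O(\eps^5)$, the three kinds of groups contribute
\[
4\eps^4\alpha_j\varphi'(y_j),\qquad \eps^4\bigl(36\varphi'(1)-8\beta\varphi(1)\bigr),\qquad\eps^4\omega\varphi'(0).
\]
So $\eps^{-4}\Lambda_a$ extends smoothly to $\eps=0$. Let $\Lambda^0$ be its value there.

To write $\Lambda^0$ down, put $S=\prod_j(x-y_j)$ and $S_j=S/(x-y_j)$. At $\eps=0$ we have $P_a=x^e(x-1)^4S^2$. Define
\begin{gather*}
T=x^e(x-1)^2S^2,\qquad V_j=x^{1+2e}(x-1)^6S_j^4,\qquad V_*=x^{1+2e}S^4,\\
q_j=(x-y_j)^2q/T,\qquad q_*=(x-1)^2q/T,\qquad q_0=xq/T .
\end{gather*}
Then
\[
\Lambda^0(q)=\sum_j4\alpha_j(V_jq_j)'(y_j)+36(V_*q_*)'(1)-8\beta(V_*q_*)(1)+\omega S(0)^4q_0(0).
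\]

\emph{Step 2: a zero of the limit.}
The sum of the residues of $q/T$ is
\[
\Gamma(q)=\sum_jq_j'(y_j)+q_*'(1)+q_0(0).
\]
Since $\deg T=d-2$, the functional $\Gamma$ vanishes on $\Pol_{d-4}$.
We introduce one more real parameter $\lambda$ and solve $\Lambda^0=\lambda\Gamma$ on $\Pol_{d-3}$.
By Hermite interpolation, the $d-2$ functionals
\[
q_j(y_j),\qquad q_*'(1),\qquad q_j'(y_j),\qquad q_*(1),\qquad q_0(0)
\]
form a basis of $\Pol_{d-3}^*$, which depends smoothly on $y$. The coordinates of $\Lambda^0-\lambda\Gamma$ in this basis are, in the same order,
\begin{equation}\label{eq:coords}
\begin{gathered}
4\alpha_jV_j'(y_j),\qquad36S(1)^4-\lambda,\qquad4\alpha_jV_j(y_j)-\lambda,\\
36V_*'(1)-8\beta S(1)^4,\qquad\omega S(0)^4-\lambda .
\end{gathered}
\end{equation}
Here $V_j(y_j)>0$ and $V_j'(y_j)=V_j(y_j)\,\partial E/\partial y_j$, where
\[
E(y)=\sum_j\bigl[(1+2e)\log y_j+6\log(1-y_j)\bigr]+4\sum_{i<j}\log(y_j-y_i).
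\]
This function has a negative definite Hessian on the simplex $0<y_1<\dots<y_r<1$, and it tends to $-\infty$ at the boundary.
Let $y$ be its maximizer. (If $r=0$, there is nothing to choose.)
Then the first $r$ coordinates in \eqref{eq:coords} vanish.
Setting the others equal to zero determines successively $\lambda>0$, $\alpha_j>0$, $\beta\in\R$ and $\omega>0$.

\emph{Step 3: nondegeneracy.}
At this solution, the Jacobian matrix of \eqref{eq:coords} with respect to $(y,\lambda,\alpha,\beta,\omega)$ is block triangular.
Its first diagonal block is the Hessian of $E$ multiplied by a positive diagonal matrix, and its other diagonal entries are nonzero.
Since all coordinates vanish, the variation of the basis does not contribute to the differential of $\Lambda^0-\lambda\Gamma$. This differential is therefore onto $\Pol_{d-3}^*$.

Restriction to $\Pol_{d-4}$ removes the term $\lambda\Gamma$. Thus $\Lambda^0|_{\Pol_{d-4}}$ has a zero at which its differential in the $d-3$ parameters $(y,\alpha,\beta,\omega)$ is invertible.
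By the implicit function theorem, the same holds for $\eps^{-4}\Lambda_a|_{\Pol_{d-4}}$ when $\eps>0$ is small.
The chain rule shows that the differential with respect to $a$ is surjective there.
\end{proof}

\subsubsection{Exact Matching of Moments}

\begin{prop}\label{prop:match}
Let $p\ge d\ge1$. For each $t>0$ there are $A,B\in M_{p,d}(\R)$ such that $m_k(A,t)=m_k(B,0)$ for $k=1,\dots,N-1$.
\end{prop}

\begin{proof}[Proof of Propositions~\ref{prop:match} and~\ref{prop:finite}]
For $a\in(0,\infty)^d$ with distinct coordinates, let $A_a$ be the $p\times d$ diagonal matrix with entries $\sqrt{a_i}$.
Define $M(a,\sigma)\in\R^N$ by
\[
M_k(a,\sigma)=m_k(A_a,\sigma^2)\qquad\text{or}\qquad M_k(a,\sigma)=\mathbb E\tr_d\bigl[W_\SPN(A_a,\sigma)^k\bigr],
\]
according to which proposition we are proving.
In both cases $M$ is smooth in $(a,\sigma)$ and even in $\sigma$.
Moreover, there is a constant $c>0$ such that, for every $f\in\Pol_N$ with $f'(a_1)=\dots=f'(a_d)=0$,
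\begin{equation}\label{eq:first}
\pair{M(a,\sigma)}f=\frac1d\sum_if(a_i)+c\,\sigma^2\sum_ia_if''(a_i)+O(\sigma^4).
\end{equation}
In the first case, this is \eqref{eq:atomic}, with $c=d^{-2}$.
In the second case, for fixed $Z$ the eigenvalues are $a_i+2\sigma\sqrt{a_i}\operatorname{Re}Z_{ii}+O(\sigma^2)$. This determines the coefficient of $\sigma^2$ in the polynomial $\tr_df(W_\SPN(A_a,\sigma))$, and taking expectations gives \eqref{eq:first} with $c=(2/d)\,\mathbb E(\operatorname{Re}Z_{11})^2$.

The first $d$ power sums are local coordinates near any point with distinct coordinates.
Hence, locally in $a$ and for small $\sigma$, there is a smooth $b(a,\sigma)=a+O(\sigma^2)$ such that
\begin{equation}\label{eq:b}
\frac1d\sum_ib_i(a,\sigma)^k=M_k(a,\sigma),\qquad k=1,\dots,d .
\end{equation}
If $d\le3$, then $N-1=d$, and \eqref{eq:b} gives the required matching for small $\sigma$.

Let $d\ge4$. For $q\in\Pol_{d-4}$, let $f$ be a primitive of $qP_a$, and put
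\[
\mathcal E(a,\sigma)(q)=\sigma^{-2}\Bigl[\pair{M(a,\sigma)}f-\frac1d\sum_if\bigl(b_i(a,\sigma)\bigr)\Bigr].
\]
We have $f(b_i)=f(a_i)+O(\sigma^4)$ and $f''(a_i)=P_a'(a_i)q(a_i)$.
By \eqref{eq:first}, the map $\mathcal E$ extends smoothly to $\sigma=0$, with $\mathcal E(a,0)=c\,\Lambda_a|_{\Pol_{d-4}}$.
By Lemma~\ref{lem:key2} and the implicit function theorem, for each small $\sigma>0$ there is $a$ with distinct positive coordinates such that $\mathcal E(a,\sigma)=0$.
The polynomials $f$ for $q=1,x,\dots,x^{d-4}$ have degrees $d+1,\dots,2d-3$.
Together with $\Pol_d$ they span $\Pol_{N-1}$. Hence \eqref{eq:b} holds for all $k\le N-1$.

In all cases, $A=A_a$ and $B=A_{b(a,\sigma)}$ are as required for one small $\sigma>0$.
Multiplying $A$, $B$ and $\sigma$ by a common factor gives any nonzero noise level.
\end{proof}

\subsection{Proof of the Main Theorems}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}\,(1)]
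First we check that Proposition~\ref{prop:sep} also holds for $d=1,2$.
Let $v=m_2-m_1^2$ and $v_3=m_3-3m_1m_2+2m_1^3$ be the second and third central moments.
Lemma~\ref{lem:flow} gives $v'=2m_1$ and $v_3'=3v$ along $m(A,t)$. Hence $v\ge t^2$.
For $d=1$, we have $N=2$, and $v=0$ for every noiseless signal.
For $d=2$, we have $N=3$, and $v_3=0$ for every noiseless signal, so that $v_3\ge t^3$ at time $t$.
Since $v$ and $v_3$ are Lipschitz on bounded sets, the proposition follows in both cases.

Now let $d$ be arbitrary. By \eqref{eq:scale} and symmetry, we may assume $R=1$ and $t=\sigma^2-\rho^2>0$.
The maps $\Phi_{-\rho^2}$ with $|\rho|\le1$ are uniformly Lipschitz on bounded sets. Thus \eqref{eq:reduce} gives
\[
c_0t^N\le|m(A,t)-m(B,0)|\le K'\Delta_N
\]
with $K'=K'(p,d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) If $\Delta_N=0$, then $\sigma^2=\rho^2$ by Theorem~\ref{thm:holder}\,(1).
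Applying $\Phi_{-\rho^2}$, we get $m(A,0)=m(B,0)$.
Since $N\ge d$, Newton's identities show that $A^*A$ and $B^*B$ have the same eigenvalues.
The converse follows from $m(A,t)=\Phi_t(m(A,0))$.

(2) We may assume $\sigma^2>\rho^2$. Apply Proposition~\ref{prop:match} with $t=\sigma^2-\rho^2$, and then use \eqref{eq:reduce}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}\,(2)]
Take $A,B$ from Proposition~\ref{prop:match} with $t=1$.
By \eqref{eq:scale}, for every $k$ the polynomial
\[
m_k(\eta A,\eta^2)-m_k(\eta B,0)=\eta^{2k}\bigl(m_k(A,1)-m_k(B,0)\bigr)
\]
is divisible by $\eta^{2N}$.
The flow is polynomial in any number of coordinates. Hence $m_k(\eta A,\rho^2+\eta^2)-m_k(\eta B,\rho^2)$ is also divisible by $\eta^{2N}$, which proves the assertion on moments.

Let $C'$ be a free copy of $C$.
For real $\eta$, the two measures are the distributions of $W_i(\eta)=Y_i^*Y_i$, where
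\[
Y_1=\rho C+\eta(A+C'),\qquad Y_2=\rho C+\eta B .
\]
Both $W_i(\eta)$ are polynomials in $\eta$ with the constant term $W_0=\rho^2C^*C$. We extend them as polynomials to complex $\eta$.
Choose $\eta_0>0$ so that $\|W_i(\eta)-W_0\|\le\gamma/2$ for $|\eta|\le\eta_0$. Then
\[
D(\eta,z)=(\tr_d\otimes\tau)\bigl[(z-W_1(\eta))^{-1}-(z-W_2(\eta))^{-1}\bigr]
\]
is holomorphic for $|\eta|<\eta_0$ and $\operatorname{Im}z>\gamma/2$. It is bounded by $4/\gamma$ when $\operatorname{Im}z\ge\gamma$.
For large $|z|$, the expansion in moments shows that its Taylor coefficients in $\eta$ of order less than $2N$ vanish.
By analytic continuation they vanish for all $z$ in the half-plane.
The Schwarz lemma now gives $|D(\eta,z)|\le(4/\gamma)(|\eta|/\eta_0)^{2N}$ for $\operatorname{Im}z\ge\gamma$.
\end{proof}

\end{document}
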